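# Isolation Laws and Exact Algorithms for Signed Sum-Product Inferences in Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

### Abstract

De Bock, Erreygers and Krak compute lower expectations of sum-product inferences under two hypotheses: non-negative multipliers, and a condition on the rows of the transition matrices. We remove both. For complete independence, we give an exact algorithm that allows signed and even matrix-valued multipliers. It has polynomial smoothed complexity whenever the size of the multipliers and the rank of the model, which is at most its number of states, are bounded. Under standard complexity assumptions, neither the smoothing nor the bound on the rank can be omitted. For scalar multipliers, we also give worst-case polynomial algorithms for epistemic irrelevance and for two-state chains whose determinants do not change sign.

## 1 INTRODUCTION

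An imprecise Markov chain describes a system whose transition matrices are only known to lie in given sets. An inference for such a model asks for the smallest and largest expectation of some function of the trajectory, over all processes that respect these sets.

There are two common choices for those processes. Under complete independence, they must be Markov chains. Under epistemic irrelevance, the transition matrix may depend on the past.

De Bock et al. [2021] showed that one backward recursion handles both types when the function has a sum-product decomposition. They need the multipliers in this decomposition to be non-negative, and they need all rows of a transition matrix to be optimisable at once. Removing the first hypothesis is the first open problem on their list. For homogeneous models with separately specified rows, T'Joens et al. [2019] had already dealt with signs under epistemic irrelevance. For complete independence, the literature on credal networks offers an approximation scheme [Mauá et al., 2012] and hardness results [Mauá et al., 2014], but we know of no general efficiency guarantee for exact inference.

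Our main result, Theorem 1, provides one. It imposes no sign condition and no row condition, and it lets the multipliers be matrices. The algorithm is always exact. For bounded rank and multiplier size, it runs in polynomial time with high probability once the additive coefficients carry an inverse-polynomial amount of noise. The transition model and the multipliers are not perturbed. The proof rests on two laws for random coefficients, which together give an isolation result for products of matrices. Afterwards, we show that both the noise and the rank bound are needed, and we treat two cases that require no noise.

## 2 IMPRECISE MARKOV CHAINS

We first describe the models, then the inferences, and finally the noise. Throughout, $\|\cdot\|$ is the largest absolute row sum of a matrix. This norm is submultiplicative. It is the $\ell_1$ norm on row vectors and the maximum norm on column vectors.

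### 2.1 TWO TYPES OF MODEL

Fix a horizon $n$ and a state space $\mathscr X$ with $d$ elements. A *model* consists of a set $\mathscr M_\square$ of probability mass functions on $\mathscr X$ and sets $\mathscr T_1,\dots,\mathscr T_{n-1}$ of transition matrices.

The set $\mathscr P^{\mathrm M}$ contains the Markov chains with initial distribution $p_\square\in\mathscr M_\square$ and transition matrices $T_k\in\mathscr T_k$. The larger set $\mathscr P^{\mathrm{EI}}$ contains the processes with $p_\square\in\mathscr M_\square$ and
$$P(X_{k+1}=y\mid X_{1:k}=x_{1:k})=T_{k,x_{1:k-1}}(x_k,y),\qquad T_{k,x_{1:k-1}}\in\mathscr T_k .$$
We write $\underline E^{\mathrm M}$ and $\underline E^{\mathrm{EI}}$ for the infimum of the expectation over these sets. Upper expectations follow from $\overline E(f)=-\underline E(-f)$.

Each set in a model is given as a non-empty list of at most $m$ rational elements. An expectation is affine in each selected element separately, so taking convex hulls changes no lower expectation. For fixed $d$, this covers polytopes given by rational inequalities, since their vertices can be listed in polynomial time.

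Consider the linear span of $\mathscr M_\square$ and, for each $k$, the span of all rows of all matrices in $\mathscr T_k$. The largest of their dimensions is the *rank* $s$ of the model. Always $s\le d$.

### 2.2 SUM-PRODUCT INFERENCES

**Definition 1.** *A* sum-product of width $r$ *is a function*
$$f(x_{1:n})=\sum_{k=1}^n e_1^\top H_1(x_1)\cdots H_{k-1}(x_{k-1})\,g_k(x_k),$$
*with* multipliers $H_\ell(x)\in\mathbb R^{r\times r}$ *and* coefficients $g_k(x)\in\mathbb R^r$*, where $e_1$ is the first unit vector. It is* normalised *if $\|H_\ell(x)\|\le1$ and $\|g_k(x)\|\le1$ for all $\ell$, $k$ and $x$.*

Every sum-product is a positive multiple of a normalised one. Indeed, we can divide each $H_\ell$ by a large constant, multiply the later coefficients by that constant, and finally scale all coefficients together.

For $r=1$ we write $h_\ell$ for $H_\ell$. Theorem 1 of De Bock et al. [2021] concerns this case. In our setting, it assumes that $h_\ell\ge0$ and that, for every $k$ and $u\in\mathbb R^{\mathscr X}$, a single $T\in\mathscr T_k$ minimises all entries of $Tu$. Their Theorem 2 allows coefficients $g_k(x_{k-1},x_k)$ under a stronger row condition. Such functions have width $d$: take $H_\ell(x)=h_\ell(x)\mathbf 1e_x^\top$, so that the product of the multipliers records the previous state.

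Under their hypotheses, $\underline E^{\mathrm M}$ and $\underline E^{\mathrm{EI}}$ agree. One negative multiplier can destroy this.

**Example 1.** *Let $\mathscr X=\{1,2\}$, let $X_1$ be uniform, let $X_2=1$ surely, and let $\mathscr T_2$ contain all transition matrices. Take $f=h_1(X_1)\mathbb I_{\{1\}}(X_3)$ with $h_1=(1,-1)$. Every Markov chain in the model makes $X_1$ and $X_3$ independent, so $\underline E^{\mathrm M}(f)=0$. A process that remembers $X_1$ attains $\underline E^{\mathrm{EI}}(f)=-1/2$.* ◇

### 2.3 RANDOM COEFFICIENTS

We use smoothed analysis [Spielman and Teng, 2004], in the bounded-density form of Beier and Vöcking [2006]. Let $\phi\ge1$. A random array is *$\phi$-smooth* if its entries are independent and each has a density bounded by $\phi$. Coefficients are *$(\phi,\beta)$-random* if they arise from a $\phi$-smooth array with entries in $[-1,1]$ by rounding down to multiples of $2^{-\beta}$.

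For instance, an adversary may confine each entry to an interval of length $1/\phi$, from which it is then drawn uniformly.

## 3 ISOLATION LAWS

Our analysis concerns an optimisation problem over matrix products. Fix positive integers $D$ and $\Lambda$, and put $M:=n\Lambda$. Let $\mathscr A_0$ be a list of $1\times D$ matrices and let $\mathscr A_1,\dots,\mathscr A_{n-1}$ be lists of $D\times D$ matrices. Each list is non-empty and has at most $m$ elements. A *plan* is a choice $a=(A_0,\dots,A_{n-1})$ with $A_k\in\mathscr A_k$. We assume that every plan satisfies
$$\|A_j\cdots A_k\|\le\Lambda\quad\text{for all }0\le j\le k<n. \tag{1}$$

Let $\mu_0(a):=1$ and $\mu_k(a):=A_0\cdots A_{k-1}$. Given $g=(g_1,\dots,g_n)$ with $g_k\in\mathbb R^D$, define the cost, the regret and the distance between plans by
$$J_g(a):=\sum_{k=1}^n\mu_k(a)g_k,\qquad R_g(a):=J_g(a)-\min_bJ_g(b),\qquad \Delta(a,b):=\max_k\|\mu_k(a)-\mu_k(b)\|.$$
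We denote the lexicographically first minimiser of $J_g$ by $a^g$. For $1\le k\le n$, we can split the cost as
$$J_g(a)=\sum_{j=1}^{k-1}\mu_j(a)g_j+\mu_k(a)\pi_k(a), \tag{2}$$
where
$$\pi_k(a):=g_k+w_k(a),\qquad w_k(a):=\sum_{j=k+1}^nA_k\cdots A_{j-1}g_j .$$
Note that $w_k(a)$ depends only on $A_k,\dots,A_{n-1}$ and $g_{k+1},\dots,g_n$. If all entries of $g$ lie in $[-2,2]$, then $\|\pi_k(a)\|$ and $\|w_k(a)\|$ are at most $2M$. We also have
$$\big|[J_g(b)-J_g(a)]-[J_{g'}(b)-J_{g'}(a)]\big|\le\Delta(a,b)\sum_k\|g_k-g'_k\|. \tag{3}$$

For optimisation over $0/1$ vectors, random costs separate the best solution from all others by an inverse-polynomial gap [Mulmuley et al., 1987, Beier and Vöcking, 2006]. An approximation scheme then finds the exact optimum. That route is closed to us.

**Example 2.** *Consider a normalised sum-product of width one whose multipliers all equal $1/2$. Changing $T_{n-1}$ alters its expectation by at most $2^{2-n}$, whatever the coefficients are.* ◇

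We will instead obtain a gap that is proportional to distance. Call $g$ *$\eta$-sharp* if some plan $a$ satisfies
$$J_g(b)-J_g(a)\ge\eta\,\Delta(a,b)\quad\text{for all plans }b.$$
Sharpness will follow from two laws. For plans $a$ and $b=(B_0,\dots,B_{n-1})$, and $0\le k\le n$, let
$$b|_ka:=(B_0,\dots,B_{k-1},A_k,\dots,A_{n-1}).$$
The first law says that a good plan stays good when its ending is replaced by that of the optimal plan.

**Definition 2.** *Let $0<\theta\le1$. Then $g$ satisfies the* splicing law at level $\theta$ *if*
$$R_g(b|_ka^g)\le\frac2\theta R_g(b)\quad\text{for all plans $b$ and all }0\le k\le n.$$

**Proposition 1.** *If $g$ is $\phi$-smooth with entries in $[-2,2]$, then the splicing law at level $\theta$ fails with probability at most $nDM(4\phi)^D\theta$.*

*Proof.* We may assume that $M\theta<1$. The cases $k=0$ and $k=n$ are trivial, so fix $1\le k<n$ and condition on all $g_j$ with $j\ne k$. Write $J_v$ and $R_v$ for the cost and regret when $g_k=v$.

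For $u\in\mathbb R^D$, consider the modified cost
$$\tilde J_u(b):=J_u(b)+\theta\mu_k(b)w_k(b).$$
Let $a$ be its lexicographically first minimiser, and put $v=\Phi(u):=u+\theta w_k(a)$. We have $\mu_j(b|_ka)=\mu_j(b)$ for $j\le k$, and $w_k(b|_ka)=w_k(a)$. Equation (2) therefore gives, for every plan $b$,
$$J_v(b|_ka)=\tilde J_u(b|_ka),\qquad (1+\theta)J_v(b)=\tilde J_u(b)+\theta\tilde J_u(b|_ka).$$
In particular, $J_v(a)=\tilde J_u(a)$. With $\tilde R:=\tilde J_u-\tilde J_u(a)\ge0$, we obtain
$$(1+\theta)\big(J_v(b)-J_v(a)\big)=\tilde R(b)+\theta\tilde R(b|_ka). \tag{4}$$

By Equation (4), $a$ minimises $J_v$, and every minimiser of $J_v$ also minimises $\tilde J_u$. Hence $a$ is the first minimiser of $J_v$. It follows that $v$ determines $a$, and thus $u=v-\theta w_k(a)$. So $\Phi$ is injective. Equation (4) also gives
$$R_v(b|_ka)=\tilde R(b|_ka)\le\frac{1+\theta}{\theta}R_v(b),$$
so the required inequality for $k$ holds at every point in the image of $\Phi$.

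On each of the finitely many Borel sets where $a$ is constant, $\Phi$ is a translation. Being injective, it preserves volume. It moves points by at most $2M\theta$, so it maps $[-2+2M\theta,\,2-2M\theta]^D$ into $[-2,2]^D$. The points of $[-2,2]^D$ where the inequality fails therefore have volume at most
$$4^D\big(1-(1-M\theta)^D\big)\le4^DDM\theta.$$
The density of $g_k$ is at most $\phi^D$. Summing over $k$ completes the proof. □

Mapping arbitrary costs injectively to good ones is the idea behind Ta-Shma's [2015] proof of the classical isolation lemma. There, the weights of the winning set are shifted. Here, the shift comes from exaggerating the influence of the future.

The second law concerns changes to a single matrix.

**Definition 3.** *Let $0<\theta\le1$ and $a=a^g$. Then $g$ satisfies the* margin law at level $\theta$ *if, for all $0\le k<n$ and $B\in\mathscr A_k$,*
$$\mu_k(a)(B-A_k)\pi_{k+1}(a)\ge\theta\,\|\mu_k(a)(B-A_k)\|.$$

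By Equation (2), the left-hand side is the regret of the plan obtained from $a$ by replacing $A_k$ with $B$. In particular, it is non-negative.

**Proposition 2.** *If $g$ is $\phi$-smooth with entries in $[-2,2]$, then the margin law at level $\theta$ fails with probability at most $2nDm^2(4M)^{2D-1}\phi^{2D}\theta$.*

*Proof.* Fix $1\le k<n$ and condition on all $g_j$ with $j\notin\{k,k+1\}$. With $a=a^g$, consider the map
$$\Psi(g_k,g_{k+1}):=(y,z):=\big(\pi_k(a),\pi_{k+1}(a)\big).$$

We first show that $\Psi$ is injective. If we freeze the entries of $a$ outside a block of indices, then the block of $a$ is the first minimiser of the remaining problem. Applying this to three blocks, we find that:

- $(A_0,\dots,A_{k-1})$ is the first minimiser of $\sum_{j=1}^{k-1}\mu_jg_j+\mu_ky$, so $y$ alone determines it;
- $A_k$ is the first minimiser of $B\mapsto\mu_k(a)Bz$;
- $(A_{k+1},\dots,A_{n-1})$ is the first minimiser of $\mu_{k+1}(a)w_{k+1}(\cdot)$, where $w_{k+1}$ involves only coefficients on which we conditioned.

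So $(y,z)$ determines $a$, and then also $g_{k+1}=z-w_{k+1}(a)$ and $g_k=y-A_kz$.

On each of the finitely many Borel sets where $a$ is constant, $\Psi$ is affine with determinant one. Hence $\Psi$ preserves volume. It maps $[-2,2]^{2D}$ into $[-2M,2M]^{2D}$.

If the law fails at $k$, then $|uz|<\theta\|u\|$ for a non-zero row vector $u=\mu_k(a)(B-A)$ with $A,B\in\mathscr A_k$. Once $y$ is given, there are at most $m^2$ such vectors. Each has an entry of absolute value at least $\|u\|/D$, so each confines $z$ to a subset of $[-2M,2M]^D$ of volume at most $2D\theta(4M)^{D-1}$. Integrating over $y$, we bound the volume of the failure set by $2Dm^2\theta(4M)^{2D-1}$. The density of $(g_k,g_{k+1})$ is at most $\phi^{2D}$.

For $k=0$, we have $\mu_0=1$. The same argument applies to $g_1\mapsto\pi_1(a)$, without $y$, and gives a smaller bound. Summing over $k$ completes the proof. □

Together, the two laws prevent nearby coefficients from having different optimal trajectories.

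**Proposition 3.** *Suppose that $g$ and $g'$ both satisfy both laws at level $\theta$, and that $\sum_k\|g_k-g'_k\|\le\varepsilon:=\theta^3/(7M^2)$. Then $\Delta(a^g,a^{g'})=0$.*

*Proof.* Let $a:=a^g$, $b:=a^{g'}$ and $\Delta:=\Delta(a,b)$. Equation (3) gives
$$R_g(b)+R_{g'}(a)\le\varepsilon\Delta .$$
Fix $0\le k<n$ and let $c:=a|_kb$. For $j\le k$ we have $\mu_j(c)=\mu_j(a)$, while for $j>k$,
$$\mu_j(c)-\mu_j(b)=\big(\mu_k(a)-\mu_k(b)\big)B_k\cdots B_{j-1}.$$
So $\Delta(c,b)\le\Lambda\Delta$. Using Equation (3), and then the splicing law for $g'$, we find that
$$
\begin{aligned}
R_g(c)&\le R_g(b)+R_{g'}(c)+\varepsilon\Lambda\Delta\\
&\le R_g(b)+\frac2\theta R_{g'}(a)+\varepsilon\Lambda\Delta\le\frac{3\Lambda\varepsilon\Delta}{\theta}.
\end{aligned}
$$
The plan $c|_{k+1}a$ is $a$ with $A_k$ replaced by $B_k$. The margin law and the splicing law for $g$ therefore give
$$\theta\,\|\mu_k(a)(B_k-A_k)\|\le R_g(c|_{k+1}a)\le\frac2\theta R_g(c)\le\frac{6\Lambda\varepsilon\Delta}{\theta^2}.$$
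This holds for every $k$. Substituting it into the telescoping sum
$$\mu_j(b)-\mu_j(a)=\sum_{k=0}^{j-1}\mu_k(a)(B_k-A_k)B_{k+1}\cdots B_{j-1}$$
yields $\Delta\le6n\Lambda^2\varepsilon\Delta/\theta^3\le\frac67\Delta$. Hence $\Delta=0$. □

We can now prove our isolation result.

**Proposition 4.** *Let $g$ be $\phi$-smooth with entries in $[-1,1]$, and let $0<\delta<1$. Put*
$$\Gamma:=Dm^2(4M\phi)^{2D},\qquad\theta:=\frac{\delta}{3nD\Gamma},\qquad\eta:=\frac{\theta^3}{7DM^2}.$$
*Then $g$ is $\eta$-sharp with probability at least $1-\delta$.*

*Proof.* Let $\varepsilon:=D\eta\le1$. Consider $g$ together with the $2nD$ arrays obtained by adding $\varepsilon$ or $-\varepsilon$ to one of its entries. Each is $\phi$-smooth with entries in $[-2,2]$. The bounds in Propositions 1 and 2 are each at most $\Gamma\theta/2$. So, with probability at least $1-(2nD+1)\Gamma\theta\ge1-\delta$, all these arrays satisfy both laws.

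In that event, Proposition 3 shows that $a=a^g$ has the same vectors $\mu_k$ as an optimal plan for each shifted array. It is therefore optimal for all of them. For every plan $b$, time $k$ and coordinate $i$, this means that
$$J_g(b)-J_g(a)\pm\varepsilon\big(\mu_k(b)-\mu_k(a)\big)_i\ge0.$$
Hence $J_g(b)-J_g(a)\ge(\varepsilon/D)\Delta(a,b)$. □

The value of $\eta$ does not depend on how close distinct vectors $\mu_k(a)$ can be. This separates Proposition 4 from the isolation lemmas cited above, and from the recent bounds of Friedlander [2026] on stability radii, all of which concern $0/1$ vectors.

## 4 AN EXACT ALGORITHM

To exploit sharpness, we run dynamic programming on a grid inside a shrinking corridor. Searching in such corridors is an old technique [Heidari et al., 1971]. We add a test which certifies that the corridor contains every optimal plan.

**Proposition 5.** *Given rational lists $\mathscr A_k$, a bound $\Lambda$ as in Equation (1), and a rational $g$ with entries in $[-1,1]$, a deterministic algorithm finds a minimiser of $J_g$. If $g$ is $\eta$-sharp with $0<\eta\le1$, it takes time $\operatorname{poly}(L)\,(2DM/\eta)^{O(D)}$, where $L$ is the input length. The algorithm does not need to know $\eta$.*

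*Proof.* We maintain a plan $a$, a radius $t$ and a resolution $N\ge M$, with the invariant
$$\Delta(a,b)\le t\quad\text{for every optimal plan }b. \tag{5}$$
Initially $a$ is arbitrary, $t=2\Lambda$ and $N=M$.

*One round.* Let $\rho:=t/N$, and let $\lfloor\cdot\rfloor$ round each coordinate down to a multiple of $\rho/D$. The rounded path of a plan $b$ is given by $z_0:=1$ and $z_{k+1}:=\lfloor z_kB_k\rfloor$. Its cost is $\hat J(b):=\sum_{k=1}^nz_kg_k$. Each rounding error has norm at most $\rho$, so Equation (1) gives
$$\|z_k-\mu_k(b)\|\le M\rho,\qquad|\hat J(b)-J_g(b)|\le M^2\rho. \tag{6}$$

Build a layered graph with root $z_0$. Its nodes at level $k\ge1$ are the grid points within distance $2t$ of $\mu_k(a)$. For each node $z$ at level $k<n$ and each $B\in\mathscr A_k$, draw an edge labelled $B$ to $\lfloor zB\rfloor$, provided that this is a node at level $k+1$. Every path from the root to level $n$ is the rounded path of the plan that labels it. Since $M\rho\le t$, Equations (5) and (6) show that every optimal plan appears in this way.

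With one forward and one backward pass, find a plan $a'$ with a cheapest path, and mark all nodes that lie on a path of cost at most $\hat J(a')+2M^2\rho$. For an optimal plan $b$,
$$\hat J(b)\le J_g(b)+M^2\rho\le J_g(a')+M^2\rho\le\hat J(a')+2M^2\rho,$$
so all its nodes are marked. Now test whether every marked node $z$, at every level $k$, satisfies
$$\|z-\mu_k(a')\|+M\rho\le t/2. \tag{7}$$
If so, replace $(a,t)$ by $(a',t/2)$. By Equation (6), this preserves the invariant. If not, double $N$.

*Stopping.* Let $q$ be the product of the denominators of all entries in all lists. Every $q\mu_k(b)$ is an integer vector. So once $t<1/q$, Equation (5) implies that $a$ is optimal, and we return it. If instead $N$ exceeds $m^n$, we enumerate all plans and return a best one. The algorithm is thus always correct. It stops after $\operatorname{poly}(L)$ rounds, and all its numbers have $\operatorname{poly}(L)$ bits.

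*Running time.* Let $a^*$ witness $\eta$-sharpness. It is optimal, so its path is in the graph. A marked node lies on the path of a plan $b$ with
$$J_g(b)\le\hat J(a')+3M^2\rho\le\hat J(a^*)+3M^2\rho\le J_g(a^*)+4M^2\rho.$$
Hence $\Delta(b,a^*)\le4M^2\rho/\eta$, and the same bound holds for $a'$. The left-hand side of Equation (7) is then at most
$$2M\rho+8M^2\rho/\eta\le10M^2\rho/\eta.$$
So the test succeeds whenever $N\ge20M^2/\eta$, and $N$ never exceeds $40M^2/\eta$. Each level has at most $(4ND+1)^D$ nodes, and enumeration is only used when $m^n<N$. The time bound follows. □

This leads to our main result.

**Theorem 1.** *There are a deterministic algorithm and an absolute constant $\kappa$ with the following properties. Consider any model of rank $s$ and any rational normalised sum-product $f$ of width $r$, and let $D:=rs$.*

1. *The algorithm returns the exact value of $\underline E^{\mathrm M}(f(X_{1:n}))$ and a Markov chain that attains it.*
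2. *Fix the model and the multipliers arbitrarily, and let $0<\delta<1$. Suppose that the coefficients are $(\phi,\beta)$-random, with $\beta\ge\kappa D\log_2(2nmd\phi/\delta)$. Then, with probability at least $1-\delta$, the running time is at most*
$$(L\phi/\delta)^{\kappa D^2},$$
*where $L$ is the input length when the coefficients are written with $\beta$ binary places.*

*The same holds for upper expectations.*

*Proof.* We index vectors by $\mathscr X\times\{1,\dots,r\}$ and regard each $g_k$ as a column vector. For a chain in $\mathscr P^{\mathrm M}$, let
$$\hat T_0:=p_\square\otimes e_1^\top,\qquad\hat T_k\big((x,i),(y,j)\big):=T_k(x,y)H_k(x)_{ij}.$$
Then $\|\hat T_k\|\le1$ for all $k$, and expanding the products shows that
$$E(f(X_{1:n}))=\sum_{k=1}^n\hat T_0\cdots\hat T_{k-1}g_k. \tag{8}$$

We reduce the dimension to $D$ by the classical choice of a basis of maximal volume. For $1\le k\le n$, take a rational $s\times d$ matrix $W$ of rank $s$ whose row space contains $\mathscr M_\square$ if $k=1$, and all rows of the matrices in $\mathscr T_{k-1}$ otherwise. Among its at most $d^s$ sets of $s$ columns, find a set $I_k$ that maximises $|\det W_{I_k}|$. The matrix $W_{I_k}^{-1}W$ is the identity on the columns $I_k$, and its entries lie in $[-1,1]$ by Cramer's rule. Every $v$ in the row space of $W$ equals $v_{I_k}W_{I_k}^{-1}W$.

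Let $C_k:=(W_{I_k}^{-1}W)\otimes\mathrm{Id}_r$, and let $Z_k$ be the $dr\times D$ matrix that selects the coordinates $I_k\times\{1,\dots,r\}$. Each row of $\hat T_{k-1}$ has the form $v\otimes v'$ with $v$ in the row space of $W$. Hence
$$\hat T_{k-1}Z_kC_k=\hat T_{k-1},\qquad\|C_k\|\le d,\qquad\|Z_k\|\le1.$$

Put $C_0:=1$, and let $\mathscr A_k$ list the matrices $A_k:=C_k\hat T_kZ_{k+1}$. Then
$$A_j\cdots A_k=C_j\hat T_j\cdots\hat T_kZ_{k+1},$$
so Equation (1) holds with $\Lambda=d$. The vectors $\bar g_k:=C_kg_k/d$ have entries in $[-1,1]$, and Equation (8) becomes $E(f(X_{1:n}))=d\,J_{\bar g}(a)$. The first claim now follows from Proposition 5.

For the second claim, let $g^\circ$ be the coefficients before rounding, and let $\bar g^\circ_k:=C_kg^\circ_k/d$. Condition on the entries of each $g^\circ_k$ outside $I_k\times\{1,\dots,r\}$. Since $C_k$ is the identity on the remaining coordinates, $\bar g^\circ$ is then $d\phi$-smooth. By Proposition 4, it is $\eta$-sharp with probability at least $1-\delta$, where $\eta$ does not depend on the conditioning and
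$$1/\eta\le(2nmd\phi/\delta)^{O(D)}.$$
For $\kappa$ large enough, $\sum_k\|\bar g_k-\bar g_k^\circ\|\le n2^{-\beta}\le\eta/2$. By Equation (3), $\bar g$ is then $\eta/2$-sharp. Proposition 5 bounds the running time by $(L\phi/\delta)^{O(D^2)}$, which also covers the time $d^s\operatorname{poly}(L)$ spent on the reduction.

For upper expectations, apply the same argument to $-g$ and $-g^\circ$. □

For fixed $D$, this is polynomial smoothed complexity in the sense of Beier and Vöcking [2006]. It is a tail bound, and we make no claim about the expected running time.

Theorem 1 covers both decompositions of De Bock et al. [2021], without their sign and row conditions. Where their hypotheses do hold, their recursion remains preferable, since it is linear in $n$ and needs neither noise nor bounded rank. The scheme of Mauá et al. [2012] is polynomial for credal networks with bounded treewidth and numbers of states, but it is approximate. The algorithm of Wu and He [2020] optimises exactly over matrix products, but their polynomial bounds require the reachable convex hulls to have few vertices. Theorem 1 assumes nothing about those hulls.

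**Example 3.** *Let $r=1$ and $h_\ell=1$, and let each $\mathscr T_k$ be an arbitrary list, so that the rows may be coupled in any way. This is a finite-horizon Markov decision process without observations. For any fixed number of states, Theorem 1 solves it exactly in smoothed polynomial time, with only the time-dependent state rewards perturbed.* ◇

## 5 SPECIAL CASES

We now ask when the noise and the rank bound can be avoided. Our hardness proofs use the NP-completeness of PARTITION and of unweighted MAX-CUT [Garey and Johnson, 1979]. Recall that a set of matrices has *separately specified rows* if it is the Cartesian product of its sets of rows. This implies both row conditions of De Bock et al. [2021].

### 5.1 TWO STATES

For two states, the determinants of the transition matrices play a decisive role.

**Theorem 2.** *Let $d=2$ and $r=1$, with arbitrary rational multipliers and coefficients.*

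1. *If no $\mathscr T_k$ contains both a matrix with positive determinant and one with negative determinant, then $\underline E^{\mathrm M}(f(X_{1:n}))$ can be computed with $O(n^2m^2\log(2nm))$ arithmetic operations on numbers of polynomial length.*
2. *Without this condition the problem is NP-hard, even for $m=2$ and separately specified rows.*

*Proof.* For the first claim, define polygons by $K_n:=\{g_n\}$ and
$$K_k:=g_k+\operatorname{diag}(h_k)\operatorname{conv}\bigcup_{T\in\mathscr T_k}TK_{k+1}.$$
By linearity, the lower expectation is the minimum of $p_\square\pi$ over $p_\square\in\mathscr M_\square$ and the vertices $\pi$ of $K_1$. Each vertex comes from a single sequence of matrices, so it has polynomial length. It suffices to show that each step adds at most $4m+4$ vertices, because each step is then a planar convex hull computation on $O(nm^2)$ points.

Swapping the rows of all matrices in $\mathscr T_k$ only reflects the union. For counting vertices, we may thus assume that each $T$ has rows $(p,1-p)$ and $(q,1-q)$ with $p\ge q$. Cut $K_{k+1}$ along the line $\pi_1=\pi_2$ into two closed parts, discarding a part if it is empty. Together they have at most four more vertices than $K_{k+1}$.

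Let $K$ be the part where $\pi_1\ge\pi_2$, and let $K':=\operatorname{conv}\bigcup_TTK$. For $\sigma\in\{-1,1\}$ and $t\in\mathbb R$,
$$(t,\sigma-t)\,T\pi=\sigma\pi_2+\big(\sigma q+t(p-q)\big)(\pi_1-\pi_2).$$
So the support function of $K'$ at $(t,\sigma-t)$ equals $\psi_\sigma(\lambda_\sigma(t))$, where
$$\psi_\sigma(u):=\max_{\pi\in K}\,(u,\sigma-u)\pi,\qquad\lambda_\sigma(t):=\max_{T\in\mathscr T_k}\big(\sigma q+t(p-q)\big).$$
Both functions are piecewise affine, and $\lambda_\sigma$ is non-decreasing with at most $m-1$ breakpoints. At any other breakpoint $t$ of the composition, $\lambda_\sigma$ is locally strictly increasing, so $t$ is the unique preimage of a breakpoint of $\psi_\sigma$. The composition thus has at most $m-1$ more breakpoints than $\psi_\sigma$.

The breakpoints of a polygon's support function on the two lines $\{(t,\sigma-t)\}$ correspond to its outer edge normals, except for at most two normals parallel to $(1,-1)$. Here a segment counts as having two edges. Hence $K'$ has at most $2(m-1)+2=2m$ more vertices than $K$. The other part is treated in the same way, with a minimum in $\lambda_\sigma$. Affine maps create no additional vertices, so the bound $4m+4$ follows.

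For the second claim, take a PARTITION instance $\alpha_1,\dots,\alpha_N$. After doubling, we may assume that all $\alpha_i\ge2$. Let $n:=2N+1$ and $\mathscr M_\square:=\{(0,1)\}$. Let $\mathscr T_{2i-1}$ consist of the two matrices
$$\frac12\begin{pmatrix}1+\sigma_i&1-\sigma_i\\1&1\end{pmatrix},\qquad\sigma_i\in\{-1,1\}.$$
Define $h_{2i}$ and the single transition matrix $T_{2i}$ in $\mathscr T_{2i}$ by
$$\operatorname{diag}(h_{2i})T_{2i}=\begin{pmatrix}\alpha_i+1&\alpha_i\\\alpha_i-1&\alpha_i-2\end{pmatrix}.$$
Put $h_1:=(1,1)$ and $h_{2i-1}:=(1,-1)$ for $i\ge2$. Finally, let $g_{2i+1}:=(2\alpha_i,0)^\top$ for $1\le i\le N$, and let all other coefficients vanish.

Write $\mu_1:=(0,1)$ and $\mu_{k+1}:=\mu_k\operatorname{diag}(h_k)T_k$. With $y_0:=0$ and $y_i:=\alpha_i+\sigma_iy_{i-1}$, induction gives
$$\mu_{2i-1}\operatorname{diag}(h_{2i-1})=(y_{i-1},1-y_{i-1}),\quad \mu_{2i}=\tfrac12(1+\sigma_iy_{i-1},\,1-\sigma_iy_{i-1}),\quad \mu_{2i+1}=(y_i,y_i-1).$$
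Since $(y_i-\alpha_i)^2=y_{i-1}^2$, the expectation telescopes:
$$E(f(X_{1:n}))=\sum_{i=1}^N2\alpha_iy_i=y_N^2+\sum_{i=1}^N\alpha_i^2.$$
As the $\sigma_i$ vary, $y_N$ takes all values $\pm\alpha_1\pm\dots\pm\alpha_{N-1}+\alpha_N$. So the lower expectation equals $\sum_i\alpha_i^2$ exactly when a partition exists. □

The convex hull recursion is of the kind used by Wu and He [2020], who obtain a linear vertex bound for a fixed pair of $2\times2$ stochastic matrices. Our bound allows time-dependent lists, additive coefficients and signed multipliers. The second claim shows that, unless P = NP, the noise cannot be removed from Theorem 1, even for $D=2$.

### 5.2 UNBOUNDED RANK

When the rank may grow, noise no longer helps.

**Proposition 6.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 1 becomes false if the exponent $\kappa D^2$ is replaced by a constant. This holds even for $r=1$, $m=2$, multipliers in $\{-1,1\}$ and separately specified rows.*

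*Proof.* Take a graph with a non-empty edge set $F$. The states are its vertices, two states $e^+$ and $e^-$ for each edge $e$, and two states $0$ and $1$. The chain starts uniformly on the states $e^\pm$.

First use one time step for each state $e^\pm$, in which that state is sent to either endpoint of $e$. Then use one step for each vertex, in which that vertex is sent to either $0$ or $1$. In every step, all other states stay fixed. Let $h_1(e^-):=-1$, with all other multipliers equal to one. Let $g_n:=\mathbb I_{\{1\}}$, with all other coefficients zero.

The choices at the vertices define a cut. The least contribution of an edge to the expectation is $-1/(2|F|)$ if it is cut, and zero otherwise. So $-2|F|\,\underline E^{\mathrm M}(f(X_{1:n}))$ is the size of a maximum cut.

Let $\tau:=1/(16n|F|)$. Subtract independent uniform noise on $[0,\tau]$ from each coefficient entry, so that $\phi=1/\tau$. Round down to $\beta$ binary places, with $\beta$ polynomially bounded, large enough for Theorem 1 with $\delta=1/3$, and such that $2^{-\beta}\le\tau$. This changes $f$ by at most $2n\tau=1/(8|F|)$. Rounding $-2|F|$ times the perturbed lower expectation therefore recovers the size of a maximum cut. A constant exponent would put MAX-CUT in BPP. □

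### 5.3 EPISTEMIC IRRELEVANCE

For scalar multipliers under epistemic irrelevance, both hypotheses can be removed in the worst case. We combine the treatment of signs by T'Joens et al. [2019] with the state augmentation used for control with delayed information [Altman and Nain, 1992].

**Proposition 7.** *For any model and any real multipliers, the lower and upper expectation of*
$$f(x_{1:n})=g_1(x_1)+\sum_{k=2}^ng_k(x_{k-1},x_k)\prod_{\ell=1}^{k-1}h_\ell(x_\ell)$$
*with respect to $\mathscr P^{\mathrm{EI}}$ can be computed with $O(nm^2d^2)$ arithmetic operations.*

*Proof.* For a mass function $q$, define intervals by $V_n(q):=\{0\}$ and
$$V_k(q):=\operatorname{conv}\bigcup_{T\in\mathscr T_k}\sum_{x}q(x)h_k(x)\Big(\sum_yT(x,y)g_{k+1}(x,y)+V_{k+1}(T(x,\cdot))\Big),$$
where intervals are added and scaled as sets. Let $f_n:=0$ and $f_k:=h_k(X_k)\big(g_{k+1}(X_k,X_{k+1})+f_{k+1}\big)$, so that $f=g_1(X_1)+f_1$.

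We claim that $V_k(q)$ is the convex hull of the attainable expectations of $f_k$, given a history $x_{1:k-1}$ after which $X_k$ has distribution $q$. This is clear for $k=n$. For $k<n$, that history selects one matrix $T$. The later choices below distinct values of $x_k$ are made independently of one another. Since convex hulls commute with sums and scaling, the claim follows by backward induction.

The required bounds are the endpoints of $\operatorname{conv}\bigcup_{p\in\mathscr M_\square}(pg_1+V_1(p))$. For $k>1$, we only need $V_k(q)$ at the at most $md$ rows of the matrices in $\mathscr T_{k-1}$. The terms in large parentheses take $O(md^2)$ operations per step, after which each $V_k(q)$ takes $O(md)$. □

## 6 CONCLUSION

Exact sum-product inference does not require non-negative multipliers or a condition on the rows. Under complete independence, it has polynomial smoothed complexity for every fixed rank and width. Some such qualification is unavoidable: the worst case is NP-hard with two states, and the smoothed problem is hard when the rank is unbounded. Under epistemic irrelevance, scalar multipliers can be handled in worst-case polynomial time for all explicitly listed models.

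Three questions remain open. We do not know whether the exponent $O(D^2)$ can be lowered, whether polynomial expected time is attainable, or whether one perturbation shared by all time steps would suffice.
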